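\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Threshold for Computing and Learning\\ Approximate Berk-Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a Berk-Nash equilibrium can be approximated in polynomial time for an agent with misspecified beliefs who faces a contract with payments in $[0,1]$. Li and Oikonomou (2024) proved that, under the Exponential Time Hypothesis (ETH) for PPAD, finding an $\eps$-Berk-Nash equilibrium takes quasi-polynomial time for some small constant $\eps$. We prove this for every constant $\eps<1$, which is optimal. More generally, if the agent has a belief within KL-divergence $\kappa$ of the truth, the threshold is exactly $\sqrt{1-e^{-2\kappa}}$. Below this value, quasi-polynomial time is sufficient, and it is necessary even with two outcomes and a linear contract. At this value and above, one linear program solves the problem. Finally, for any number of actions, we give a learning rule whose action frequency approaches the threshold guarantee at a polynomial rate.
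\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent who works under a contract must judge how her actions affect the outcomes that she is paid for. If none of the models that she entertains is correct, the model that looks best depends on the actions she takes, and her actions depend on that model. The Berk-Nash equilibrium of \citet{EP16} is a rest point of this loop. The agent best responds to a posterior, and the posterior is supported on the beliefs that best fit her own data in Kullback-Leibler (KL) divergence.

\citet{LO24} asked when such a rest point can be reached. They showed that, generically, the action frequency of a myopic Bayesian agent with two actions converges to one. For agents with many actions, their main result is negative. Under the ETH for PPAD, there is a constant $\eps>0$ such that computing an $\eps$-Berk-Nash equilibrium with $n$ actions requires time $n^{\log^{1-o(1)}n}$. Here $\eps$ bounds the utility that the agent believes she is giving up.

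Once payments are scaled to $[0,1]$, their constant is a fraction of the small, unspecified constant in the theorem of \citet{Rub16} on two-player games. Their instances have $\Theta(n^2)$ outcomes, and every belief in them is far from the truth. It therefore remained possible that a moderate error can always be achieved efficiently, or that the problem is easy with few outcomes, or that it is easy for an agent who is nearly correctly specified.

We settle all three questions. Call an agent $\kappa$-misspecified if one of her beliefs is within KL-divergence $\kappa$ of the truth at every action. We show that the complexity of the problem changes exactly at
\[
\tau(\kappa)=\sqrt{1-e^{-2\kappa}}.
\]
First, for every $\kappa>0$ and every $\eps<\tau(\kappa)$, the $n^{\log^{1-o(1)}n}$ lower bound holds for $\kappa$-misspecified agents, under the same hypothesis (Theorem~\ref{thm:hard}). It holds with two outcomes, zero costs and a linear contract, and even if beliefs need only fit best up to a constant tolerance. Since $\tau(\kappa)\to1$ as $\kappa\to\infty$, the unrestricted problem is hard for every constant $\eps<1$. Error $1$ is achieved by choosing the cheapest action, so no nontrivial constant is achievable in polynomial time.

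Second, error $\tau(\kappa)$ itself is achievable in polynomial time, for any number of actions and outcomes, and however inaccurate the agent's other beliefs are (Theorem~\ref{thm:easy}). Every smaller constant is achievable in quasi-polynomial time (Proposition~\ref{prop:qptas}). The lower bound is thus exactly tight in the error, and tight up to the $o(1)$ term in the running time. Because KL-divergences are irrational, the algorithms compare them to a requested number of bits, and their running time is polynomial in that number.

Third, the threshold also governs learning. We give a multiplicative update rule that sees only the outcome of the chosen action. Almost surely, every limit point of its action frequency is a $\tau(\kappa)$-Berk-Nash equilibrium, and this guarantee is approached at a polynomial rate (Theorem~\ref{thm:learn}). The rule is not myopic Bayesian, but it needs no genericity assumption and no bound on the number of actions.

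The main new tool is a gap amplification for two-player games. It uses the fact that beliefs are held to a much tighter tolerance than actions. The belief side of the equilibrium can then be made to run a long sequence of adaptive tests on the action distribution. A strongly convex loss forces all well-fitting beliefs to run nearly the same tests, so that one deviation passes all of them.

\subsection{Related Work}

The closest work is \citet{LO24}. We use their model and their definitions of approximate equilibrium and of the degree of misspecification. We also use their idea of matching the rows of a game with actions and its columns with beliefs. The long-run behavior of misspecified Bayesian agents is studied by \citet{EP16}, \citet{EPY21} and \citet{FLS21}, and that of Thompson sampling by \citet{DCQ26}. In Markov decision processes, \citet{ZH26} compute Berk-Nash equilibria by mathematical programming, and \citet{YTVD26} design contracts for an agent with a wrong transition model. We know of no earlier approximation threshold for Berk-Nash equilibrium.

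For two-player Nash equilibrium, constant error is achievable in quasi-polynomial time by sampling \citep{Alt94,LMM03}, and Proposition~\ref{prop:qptas} is a direct adaptation of that argument. The matching lower bound is due to \citet{Rub16}; see \citet{Gol26} for recent fine-grained bounds. Polynomial time suffices for any error above $1/3$ \citep{DFM22}, and \citet{LL26} go below $1/3$. A reduction that only carries over the hardness constant of Nash equilibrium therefore cannot give our result. \citet{DLWZ26} amplify that constant by adding players, whereas we have only two sides, actions and beliefs. \citet{Das13} proves hardness for a multiplicative notion of approximation, whereas our error is additive.

Several ingredients of our proofs have precedents. The reweighting in our reduction is in the spirit of boosting \citep{FS97}. Extracting an equilibrium from one round of a repeated game appears in hardness proofs for sparse correlated equilibria \citep{FGK23}. We discretize a quadratic loss by Maurey's sampling argument \citep[see][]{Bar15}. The divergence inequality in Lemma~\ref{lem:diam} is known \citep[see][]{Sas15}. Our algorithm trades utility against fit, as do reward-biased likelihood methods \citep{KB82} and the decision-estimation coefficient \citep{FKQR21}. The learning rule combines multiplicative weights for zero-sum games \citep{FS99}, importance weighting \citep{ACFS02} and tempered Bayesian updating \citep{GvO17}.

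\section{Preliminaries}
\label{sec:prelim}

An agent chooses an action from a set $A$ of size $n$. Action $a$ has cost $C(a)$ and produces a reward for the principal, drawn from a distribution $F_a$ on a finite set $R$.

\paragraph{Contracts}
A contract pays the agent $P(r)$ when the reward is $r$. It is linear if $P(r)$ is a fixed fraction of $r$. The contract is part of the input. An additive error has meaning only relative to a scale, so we take payments and costs in $[0,1]$.

\paragraph{Conventions}
All input numbers are rational, $|\mathcal I|$ is the bit length of the instance, and logarithms are natural. A function of actions or beliefs is extended to distributions by taking expectations.

\subsection{Beliefs and the Degree of Misspecification}

The agent has a set $\cB$ of $m$ beliefs. A belief $B$ gives a distribution $B_a\in\Delta(R)$ for each action $a$. Its subjective utility and its divergence from the truth are
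\[
V(a,B)=\E_{r\sim B_a}[P(r)]-C(a),\qquad
K(a,B)=\E_{r\sim F_a}\Big[\log\frac{F_a(r)}{B_a(r)}\Big].
\]
As is standard, we assume $\supp F_a\subseteq\supp B_a$, so that $K$ is finite. Let $\Lambda\ge1$ be an integer such that every nonzero $B_a(r)$ is at least $e^{-\Lambda}$. We can take $\Lambda\le|\mathcal I|$, and we have $0\le K\le\Lambda$.

\begin{definition}[\citealp{LO24}]
An instance is \emph{$\kappa$-misspecified} if some $B\in\cB$ has $K(a,B)\le\kappa$ for all $a\in A$.
\end{definition}

\subsection{Approximate Berk-Nash Equilibrium}

For $\alpha\in\Delta(A)$, $\mu\in\Delta(\cB)$ and $\eta\ge0$, define the agent's regret and the set of $\eta$-best fits by
\begin{align*}
\reg(\alpha,\mu)&=\max_{a\in A}V(a,\mu)-V(\alpha,\mu),\\
\cB_\eta(\alpha)&=\Big\{B\in\cB: K(\alpha,B)\le\min_{B'\in\cB}K(\alpha,B')+\eta\Big\}.
\end{align*}

\begin{definition}
A distribution $\alpha\in\Delta(A)$ is an \emph{$(\eps,\eta)$-Berk-Nash equilibrium} if $\reg(\alpha,\mu)\le\eps$ for some $\mu$ supported on $\cB_\eta(\alpha)$.
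\end{definition}

The case $\eta=0$ is the \emph{$\eps$-Berk-Nash equilibrium} of \citet{LO24}, and the case $\eps=\eta=0$ is Berk-Nash equilibrium. We include $\eta$ because an exact tie between two beliefs may force $\alpha$ to be irrational. Our lower bound allows $\eta$ to be a positive constant, and our algorithms allow it to be exponentially small. Neither side of the threshold is therefore an effect of numerical precision.

\section{Computational Hardness Below the Threshold}
\label{sec:hard}

In this section we show that any constant error below $\tau(\kappa)$ is as hard to achieve as an arbitrarily small constant error in two-player games.

\begin{definition}
A $k\times k$ game is a pair of matrices $Y,Z\in[0,1]^{k\times k}$. For $x,y\in\Delta_k=\Delta([k])$, let
\[
\reg_Y(x,y)=\max_i\,(Yy)_i-x^\top Yy,\qquad
\reg_Z(x,y)=\max_j\,(x^\top Z)_j-x^\top Zy.
\]
The pair $(x,y)$ is a \emph{$\gamma$-Nash equilibrium} if both quantities are at most $\gamma$.
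\end{definition}

\begin{hypothesis}[ETH for PPAD; \citealp{BPR16}]
The PPAD-complete problem End-of-the-Line takes time $2^{\widetilde\Omega(N)}$ on instances of size $N$.
\end{hypothesis}

\begin{proposition}[\citealp{Rub16}]
\label{prop:rub}
There is a constant $\gamma^*>0$ for which the ETH for PPAD implies that finding a $\gamma^*$-Nash equilibrium of a $k\times k$ game takes time $k^{\log^{1-o(1)}k}$.
\end{proposition}

\begin{theorem}[Hardness Below the Threshold]
\label{thm:hard}
Fix $\kappa>0$ and $0\le\eps<\tau(\kappa)$. For every constant $\gamma>0$ there is a constant $\eta>0$ such that finding a $\gamma$-Nash equilibrium reduces in polynomial time to finding an $(\eps,\eta)$-Berk-Nash equilibrium. The instances produced have two rewards, zero costs, a linear contract, size $\poly(n)$, and $K(a,B)\le\kappa$ for all $a$ and $B$.

Consequently, under the ETH for PPAD, there is a constant $\eta>0$ such that finding an $(\eps,\eta)$-Berk-Nash equilibrium of such an instance takes time $n^{\log^{1-o(1)}n}$.
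\end{theorem}

Every $\eps$-Berk-Nash equilibrium is an $(\eps,\eta)$-Berk-Nash equilibrium, so the bound applies to the case $\eta=0$. It also applies to algorithms that only approximate such an equilibrium numerically. Indeed, in these instances, a distribution at $\ell_1$-distance $\theta$ from an $\eps$-Berk-Nash equilibrium is an $(\eps+\theta,\kappa\theta)$-Berk-Nash equilibrium, and we may apply the theorem with a slightly larger $\eps$.

\begin{corollary}
Under the ETH for PPAD, computing an $\eps$-Berk-Nash equilibrium takes time $n^{\log^{1-o(1)}n}$ for every constant $\eps<1$, even with two rewards. A cheapest action is always a $1$-Berk-Nash equilibrium.
\end{corollary}

\begin{proof}
For the first claim, choose $\kappa$ with $\tau(\kappa)>\eps$. For the second, leaving a cheapest action saves no cost and gains at most $1$ in payment under any belief.
\end{proof}

Theorem~\ref{thm:hard} rests on the following lemma. It builds a game in which the row player wins or loses according to a matrix $U$, and the column player minimizes a loss $Q$. A row strategy that does not reveal a $\gamma$-Nash equilibrium almost always loses against every nearly optimal column. Meanwhile a single alternative strategy almost always wins against all of those columns.

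\begin{lemma}[Gap Amplification]
\label{lem:amp}
For all rational $\gamma,\delta\in(0,1)$ there are a constant $\eta_0>0$ and two polynomial time algorithms with the following properties.
\begin{itemize}
\item The first maps a $k\times k$ game $(Y,Z)$ to rational matrices $U\in\{0,1\}^{n\times m}$ and $Q\in[0,1]^{n\times m}$, where $n\ge k$ and $n,m\le k^{O(1)}$.
\item The second, given also a rational $\alpha\in\Delta_n$, either returns a $\gamma$-Nash equilibrium of $(Y,Z)$ or fails. If it fails, there is $\beta\in\Delta_n$ such that
\[
U(\alpha,b)\le\delta\quad\text{and}\quad U(\beta,b)\ge1-\delta
\]
for every column $b$ with $Q(\alpha,b)\le\min_{b'}Q(\alpha,b')+\eta_0$.
\end{itemize}
\end{lemma}

We outline the construction here and give the proof in Appendix~\ref{apx:hard}. The game $(Y,Z)$ is played for a constant number of rounds. In each round the column player names a strategy and predicts the row player's payoff. The row player wins if she exceeds the prediction by a margin in every round. A row that falls short is given less weight in the column player's loss for later rounds. Since the predictions are accurate on average, the total weight of $\alpha$ decays geometrically.

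The difficulty is that a posterior can mix many columns. If they weighted the rows differently, they would face different distributions in later rounds, and no one deviation would need to beat them all. We score predictions by squared error. Its strong convexity forces all nearly optimal columns to assign nearly the same weights, even if they name very different strategies. They all then nearly best respond to one common strategy in each round. Unless that strategy is part of a $\gamma$-Nash equilibrium, the minimax theorem gives a common deviation.

It remains to turn $(U,Q)$ into a contracting environment. If the truth is a fair coin, the size of a belief's bias determines its divergence, while the sign of the bias determines whether the utility is high or low. We use the size to encode $Q$ and the sign to encode $U$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\psi(d)=-\frac12\log(1-d^2)$ for $d\in[0,1)$. If the truth is a fair coin, a belief with success probability $(1\pm d)/2$ has divergence $\psi(d)$. The function $\psi$ is continuous and strictly increasing, and $\psi(\tau(\kappa))=\kappa$.

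We may assume that $\gamma\in(0,1)$ is rational. Fix $d\in(\eps,\tau(\kappa))$ and a rational $\delta\in(0,(d-\eps)/2)$. Take $\eta_0$ from Lemma~\ref{lem:amp} and let $J=\lceil3/\eta_0\rceil$. Fix a rational $\eta>0$ with $\psi(d)+(J+1)\eta\le\kappa$, and rationals $d_0,\dots,d_J\in[d,1)$ with
\[
\psi(d)+j\eta\le\psi(d_j)\le\psi(d)+(j+1)\eta .
\]
None of these constants depends on the game.

Given $(Y,Z)$, compute $U$ and $Q$. The actions are the rows, and they cost nothing. Let $R=\{0,2\}$ and $P(r)=r/2$, and let every $F_a$ be uniform. For each column $b$, define a belief $B^b$ by
\[
B^b_a(2)=\frac{1+(2U(a,b)-1)\,d_j}{2},\qquad\text{where } j=\lfloor JQ(a,b)\rfloor .
\]
Then $K(a,B^b)=\psi(d_j)\le\kappa$, and
\begin{equation}
\label{eq:enc}
\big|K(a,B^b)-\psi(d)-\eta JQ(a,b)\big|\le\eta .
\end{equation}
The utility $V(a,B^b)=B^b_a(2)\in[0,1]$ is at least $(1+d)/2$ if $U(a,b)=1$, and at most $(1-d)/2$ otherwise.

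Let $\alpha$ be a rational $(\eps,\eta)$-Berk-Nash equilibrium, with posterior $\mu$. By \eqref{eq:enc}, every $b$ with $B^b\in\cB_\eta(\alpha)$ satisfies $Q(\alpha,b)\le\min_{b'}Q(\alpha,b')+3/J$, and $3/J\le\eta_0$. Suppose that the second algorithm of Lemma~\ref{lem:amp} fails on $\alpha$. Then every such $b$ satisfies
\[
V(\beta,B^b)-V(\alpha,B^b)\ge\Big(\frac{1+d}2-\delta\Big)-\Big(\frac{1-d}2+\delta\Big)=d-2\delta>\eps .
\]
Averaging over $\mu$ gives $\reg(\alpha,\mu)>\eps$, a contradiction. So the algorithm returns a $\gamma$-Nash equilibrium, and it does so from $\alpha$ alone.

The time bound follows from Proposition~\ref{prop:rub} with $\gamma\le\gamma^*$, since $\log n=\Theta(\log k)$.
\end{proof}

\section{Algorithms for Approximate Berk-Nash Equilibria}
\label{sec:alg}

We now show that Theorem~\ref{thm:hard} is tight, first in the error and then in the running time. Proofs omitted from this section are in Appendix~\ref{apx:alg}.

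\subsection{A Polynomial Time Algorithm at the Threshold}

\begin{theorem}
\label{thm:easy}
Fix a rational $\kappa>0$. Given a $\kappa$-misspecified instance $\mathcal I$ and $\eta\in(0,1)$, one can compute a $(\tau(\kappa),\eta)$-Berk-Nash equilibrium, together with its posterior, in time $\poly(|\mathcal I|,\log(1/\eta))$.
\end{theorem}

Adding a function of the action to $K$ does not change which beliefs fit best. Hence, for any function $h$, a saddle point of the zero-sum game with payoff $h(a)+K(a,B)$ has a posterior supported on best fits. We choose $h$ so that the saddle point also has small regret. Write $\tau=\tau(\kappa)$, and let
\[
\lambda=\frac{2\tau}{1-\tau^2},\qquad
h(a)=\max_{B'\in\cB}\big\{\lambda V(a,B')-K(a,B')\big\},\qquad
G(a,B)=h(a)+K(a,B).
\]
Thus $h(a)$ is the most optimistic evaluation of $a$, after a penalty for poor fit. The first lemma limits how far two beliefs that both fit well can disagree.

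\begin{lemma}
\label{lem:diam}
For all $a\in A$ and $B,B'\in\cB$,
\[
\lambda\big(V(a,B')-V(a,B)\big)\le K(a,B)+K(a,B')+\lambda\tau-2\kappa .
\]
\end{lemma}

The second lemma converts approximate saddle points of $G$ into approximate equilibria. Define
\[
\gap(\alpha,\mu)=\max_{a\in A}G(a,\mu)-\min_{B\in\cB}G(\alpha,B)\ \ge0 .
\]

\begin{lemma}
\label{lem:gap}
Suppose that the instance is $\kappa$-misspecified and that $\gap(\alpha,\mu)\le g$. Let $\eta>g$, and let $\mu'$ be $\mu$ conditioned on any set $\cB'\supseteq\cB_\eta(\alpha)$. Then $\mu'$ is well defined and
\[
\reg(\alpha,\mu')\le\tau+\frac{2g}\lambda+\frac{2g}\eta .
\]
If $g=0$, then $\alpha$ is a $\tau$-Berk-Nash equilibrium with posterior $\mu$.
\end{lemma}

\begin{proof}
Let $K^*=\min_BK(\alpha,B)$, so that $K^*\le\kappa$. The bound on the gap gives
\begin{equation}
\label{eq:saddle}
h(\alpha)+K(\alpha,\mu)=G(\alpha,\mu)\le\max_aG(a,\mu)\le h(\alpha)+K^*+g .
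\end{equation}
In particular, $K(\alpha,\mu)\le K^*+g\le\kappa+g$. By the definition of $h$, we have $\lambda V(a,B)\le G(a,B)$. So \eqref{eq:saddle} yields
\[
\lambda\max_aV(a,\mu)\le h(\alpha)+\kappa+g .
\]
Next apply Lemma~\ref{lem:diam} to the belief $B'$ that attains $h(a)$. It gives $h(a)\le\lambda V(a,B)+K(a,B)+\lambda\tau-2\kappa$ for all $a$ and $B$. Averaging over $\alpha$ and $\mu$,
\[
h(\alpha)\le\lambda V(\alpha,\mu)+\lambda\tau-\kappa+g .
\]
The last two displays imply $\reg(\alpha,\mu)\le\tau+2g/\lambda$.

The excess $K(\alpha,B)-K^*$ is nonnegative, and its mean under $\mu$ is at most $g$. If $g=0$, then $\mu$ is supported on $\cB_0(\alpha)$. In general, Markov's inequality gives $\mu(\cB\setminus\cB')\le g/\eta<1$. So $\mu'$ is well defined and within total variation distance $g/\eta$ of $\mu$. For each $a$, the function $B\mapsto V(a,B)-V(\alpha,B)$ takes values in an interval of length $2$. Conditioning therefore raises the regret by at most $2g/\eta$.
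\end{proof}

Theorem~\ref{thm:easy} follows by solving a rounded copy of $G$ with one linear program. Mixing in a small amount of a best response then removes the rounding error from the regret.

\subsection{A Quasi-Polynomial Time Algorithm Below the Threshold}

Sampling from a posterior does not enlarge its support, so it preserves the requirement that beliefs fit best. The method of \citet{LMM03} therefore applies with only a logarithmic dependence on $1/\eta$.

\begin{proposition}
\label{prop:qptas}
Fix a rational $\eps\in(0,1)$. For any instance $\mathcal I$ and any $\eta\in(0,1)$, one can compute an $(\eps,\eta)$-Berk-Nash equilibrium in time $m^{O(\log(2n)/\eps^2)}\cdot\poly(|\mathcal I|,\log(1/\eta))$.
\end{proposition}

\section{Reaching the Threshold for a Learning Agent with Many Actions}
\label{sec:learn}

The algorithm of Theorem~\ref{thm:easy} reads the true distributions $F_a$. In this section the agent knows her beliefs, her costs, the contract and the bound $\kappa$, but not $F$. In period $t$ she chooses $a_t$ and observes only $r_t\sim F_{a_t}$. Let $\widehat\alpha_T$ be the empirical frequency of $a_1,\dots,a_T$.

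Call a pair $(a,B')$ a \emph{plan}: an action together with a belief offered in its support. Then
\[
G(a,B)=\max_{B'}\Gamma(a,B';B),\qquad\text{where}\quad
\Gamma(a,B';B)=\lambda V(a,B')+K(a,B)-K(a,B').
\]
The difference $K(a,B)-K(a,B')$ is an expected log-likelihood ratio, so the agent can estimate it from her own observations.

The agent keeps a distribution $\mu_t$ over beliefs and a distribution $x_t$ over plans. Epoch $j=0,1,\dots$ consists of the $T_j=2^j$ periods $2^j\le t<2^{j+1}$. At the start of each epoch, both distributions are reset to uniform. Let $S=\lambda+\Lambda$, and set
\[
\rho_j=T_j^{-1/4},\qquad W_j=nS/\rho_j,\qquad\theta_j=1/(W_j\sqrt{T_j}).
\]
In each period $t$ of epoch $j$, the agent does the following.
\begin{enumerate}
\item She draws $a_t$ from $p_t(a)=(1-\rho_j)\sum_{B'}x_t(a,B')+\rho_j/n$. She observes $r_t$ and computes $\ell_t(B)=-\log B_{a_t}(r_t)$ for every belief $B$.
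\item She makes the tempered Bayesian update $\mu_{t+1}(B)\propto\mu_t(B)\,B_{a_t}(r_t)^{\theta_j}$.
\item She updates $x_{t+1}(a,B')\propto x_t(a,B')\exp(\theta_js_t(a,B'))$, where
\[
s_t(a,B')=\lambda V(a,B')+\frac{\mathbf 1[a=a_t]}{p_t(a)}\big(\ell_t(\mu_t)-\ell_t(B')\big).
\]
\end{enumerate}
In words, a plan gains weight if it promises high utility and if its belief explains the outcomes of its action well, compared with the current posterior.

\begin{theorem}
\label{thm:learn}
Let $\kappa>0$, and suppose that a $\kappa$-misspecified agent follows this rule. With probability one, every limit point of $\widehat\alpha_T$ is a $\tau(\kappa)$-Berk-Nash equilibrium.

Moreover, there is an absolute constant $c$ with the following property. For $\delta\in(0,1)$, let
\[
g_T=c\,nS\,T^{-1/4}\log(2nmT/\delta).
\]
With probability at least $1-\delta$, simultaneously for all $T\ge1$ and all $\eta>g_T$, the frequency $\widehat\alpha_T$ is a $\big(\tau(\kappa)+2g_T/\lambda+2g_T/\eta,\ \eta\big)$-Berk-Nash equilibrium.
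\end{theorem}

The proof, in Appendix~\ref{apx:learn}, bounds the gap of the average play in $G$ and applies Lemma~\ref{lem:gap}. For fixed $\kappa$ and any $\eps>\tau(\kappa)$, the frequency thus becomes and remains an $(\eps,\eta)$-Berk-Nash equilibrium, with probability at least $1-\delta$. The number of periods needed is polynomial in $n$, $\Lambda$, $\log m$, $1/\eta$, $1/(\eps-\tau(\kappa))$ and $\log(1/\delta)$.

No efficient rule has a better constant, provided that the ETH for PPAD holds for randomized algorithms. To see this, fix $\eps<\tau(\kappa)$ and take $\eta$ from Theorem~\ref{thm:hard}. Suppose that a rule uses polynomial time per period and, with probability at least $2/3$, reaches an $(\eps,\eta)$-Berk-Nash equilibrium within polynomially many periods. We can simulate it on the instances of Theorem~\ref{thm:hard} by tossing fair coins, and run the second algorithm of Lemma~\ref{lem:amp} after each period. This finds a $\gamma^*$-Nash equilibrium in randomized polynomial time.

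\section{Conclusions and Discussions}

Under the ETH for PPAD, the smallest constant error achievable in polynomial time for $\kappa$-misspecified agents is $\sqrt{1-e^{-2\kappa}}$. For small $\kappa$ this is about $\sqrt{2\kappa}$, so the unavoidable error is much larger than the misspecification itself. For large $\kappa$ it approaches the trivial bound $1$. An agent who sees only her own outcomes can approach the same value.

Two questions remain. The size of our reduction is polynomial, but its degree grows quickly as $\eps$ approaches $\tau(\kappa)$, and we have not determined the complexity when $\tau(\kappa)-\eps$ shrinks with $n$. We have also kept the contract fixed. It would be interesting to know whether the principal's problem of choosing a contract has a similar threshold.

\newpage
\appendix

\section{Missing Proofs for Hardness Below the Threshold}
\label{apx:hard}

This appendix proves Lemma~\ref{lem:amp}.

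\paragraph{Tests}
A \emph{test} is a pair $\sigma=(y,v)$ in $\Sigma=\Delta_k\times[0,1]$. Let $M=4/\gamma$ and $H=M+1$. For $u\in\Delta_k$, define the score and the loss
\[
z(u,\sigma)=u^\top Yy-v\in[-1,1],\qquad
f(u,\sigma)=z(u,\sigma)^2+M\,(1-u^\top Zy)\in[0,H].
\]
Let
\[
\phi(z)=\min\Big\{1,\ 1+\frac{z-\gamma/4}{4}\Big\}.
\]
On $[-1,1]$, the function $\phi$ is $\frac14$-Lipschitz and takes values in $[\frac12,1]$. It equals $1$ if and only if $z\ge\gamma/4$.

\paragraph{Constants}
Choose positive integers $L$ and then $q$ such that
\[
(1-\gamma/32)^L\le\delta/2,\qquad L\exp(-q\gamma^2/8)\le\delta .
\]
For an integer $s\ge2$, define
\[
\xi=\frac{3H+1}{s},\qquad e_0=0,\qquad e_\ell=e_{\ell-1}+\sqrt{\xi+2He_{\ell-1}}\quad(1\le\ell\le L).
\]
The sequence $e_\ell$ is increasing in $\ell$. Since $L$ and $H$ are fixed, $e_L\to0$ as $s\to\infty$. Fix $s$ so large that
\begin{equation}
\label{eq:const}
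e_L\le\delta/2\qquad\text{and}\qquad2^L(\xi+2He_L)\le\gamma^2/64 ,
\end{equation}
and let $\eta_0=s^{-L-1}$. All these constants depend only on $\gamma$ and $\delta$.

\paragraph{The matrices}
Let $D_q$ be the set of points of $\Delta_k$ whose coordinates are multiples of $1/q$, so that $k\le|D_q|\le k^q$. Let $\Sigma_s=D_s\times\{0,1/s,\dots,1\}$. A row is a sequence $a=(u_1,\dots,u_L)\in D_q^L$, and a column is a sequence $b=(\sigma_1,\dots,\sigma_L)\in\Sigma_s^L$. We write $\sigma_\ell=(y_\ell,v_\ell)$. Define weights
\[
w_0(a,b)=1,\qquad w_\ell(a,b)=\prod_{i=1}^{\ell}\phi\big(z(u_i,\sigma_i)\big)\in[2^{-\ell},1],
\]
and set
\[
U(a,b)=\mathbf 1[w_L(a,b)=1],\qquad
Q(a,b)=\frac1H\sum_{\ell=1}^Ls^{-\ell}\,w_{\ell-1}(a,b)\,f(u_\ell,\sigma_\ell).
\]
The $\ell$-th term of $Q$ lies in $[0,s^{-\ell}]$, so $Q(a,b)\in[0,1]$. Both matrices are rational, have size $k^{O(1)}$, and can be computed in polynomial time.

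\medskip
Now fix a rational distribution $\alpha$ on rows. Call a column $b$ \emph{good} if $Q(\alpha,b)\le\min_{b'}Q(\alpha,b')+\eta_0$. Fix an exact minimizer $b^*=(\sigma_1^*,\dots,\sigma_L^*)$, which is itself good. For a column $b$ and a test $\sigma\in\Sigma$, let
\[
\Phi^b_\ell(\sigma)=\E_{a\sim\alpha}\big[w_{\ell-1}(a,b)\,f(u_\ell,\sigma)\big],\qquad\Phi^*_\ell=\Phi^{b^*}_\ell .
\]

\paragraph{Step 1: A good column is nearly optimal in each round}
We claim that for every good $b$ and every $\ell$,
\begin{equation}
\label{eq:stage}
\Phi^b_\ell(\sigma_\ell)\le\min_{\sigma\in\Sigma}\Phi^b_\ell(\sigma)+\xi .
\end{equation}
Replace the entry $\sigma_\ell$ of $b$ by any $\sigma\in\Sigma_s$. This changes neither $w_{\ell-1}$ nor the first $\ell-1$ terms of $Q$. It changes the terms after the $\ell$-th by at most $\sum_{i>\ell}s^{-i}\le2s^{-\ell-1}$ in total. Since $b$ is good,
\[
\frac{s^{-\ell}}H\big(\Phi^b_\ell(\sigma_\ell)-\Phi^b_\ell(\sigma)\big)\le\eta_0+2s^{-\ell-1}\le3s^{-\ell-1}.
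\]
So $\sigma_\ell$ minimizes $\Phi^b_\ell$ over $\Sigma_s$ to within $3H/s$.

Next take any $\sigma=(y,v)\in\Sigma$. Let $\hat y$ be the empirical distribution of $s$ independent draws from $y$. Independently, let $\hat v$ be the average of $s$ independent Bernoulli variables with mean $v$. Then $\hat\sigma=(\hat y,\hat v)\in\Sigma_s$. For every $u$, the score $z(u,\hat\sigma)$ has mean $z(u,\sigma)$ and variance at most $\frac1{4s}+\frac1{4s}$. The other term of $f$ is affine in $y$. Hence $\E[f(u,\hat\sigma)]\le f(u,\sigma)+1/s$ for every $u$, and so $\min_{\Sigma_s}\Phi^b_\ell\le\Phi^b_\ell(\sigma)+1/s$. This proves \eqref{eq:stage}.

\paragraph{Step 2: All good columns assign nearly the same weights}
We claim that for every good $b$ and every $1\le\ell\le L$,
\begin{align}
\Phi^*_\ell(\sigma_\ell)&\le\min_{\sigma\in\Sigma}\Phi^*_\ell(\sigma)+\xi+2He_{\ell-1},\label{eq:common}\\
\E_{a\sim\alpha}\big|w_\ell(a,b)-w_\ell(a,b^*)\big|&\le e_\ell .\label{eq:close}
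\end{align}
Inequality \eqref{eq:close} is trivial for $\ell=0$. Assume it for $\ell-1$. Since $0\le f\le H$, we have $|\Phi^b_\ell-\Phi^*_\ell|\le He_{\ell-1}$ on all of $\Sigma$. Together with \eqref{eq:stage}, this gives \eqref{eq:common}. By \eqref{eq:stage} for $b^*$, inequality \eqref{eq:common} also holds with $\sigma^*_\ell$ in place of $\sigma_\ell$.

Abbreviate $z=z(u_\ell,\sigma_\ell)$, $z^*=z(u_\ell,\sigma^*_\ell)$ and $w^*=w_{\ell-1}(a,b^*)$, all of which are functions of $a$. Both the score and the second term of $f$ are affine in the test. Therefore
\[
\frac{\Phi^*_\ell(\sigma_\ell)+\Phi^*_\ell(\sigma^*_\ell)}2-\Phi^*_\ell\Big(\frac{\sigma_\ell+\sigma^*_\ell}2\Big)
=\frac14\,\E_{a\sim\alpha}\big[w^*(z-z^*)^2\big].
\]
The midpoint lies in $\Sigma$, so the left side is at most $\xi+2He_{\ell-1}$. By the Cauchy--Schwarz inequality and $w^*\le1$,
\[
\E_{a\sim\alpha}\big[w^*|z-z^*|\big]\le2\sqrt{\xi+2He_{\ell-1}} .
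\]
Since $0\le\phi\le1$ and $\phi$ is $\frac14$-Lipschitz,
\[
|w_\ell(a,b)-w_\ell(a,b^*)|\le|w_{\ell-1}(a,b)-w^*|+\tfrac14\,w^*|z-z^*| .
\]
Taking expectations gives \eqref{eq:close} for $\ell$ and completes the induction.

\paragraph{Step 3: All good columns respond to common strategies}
Let $N_\ell=\E_{a\sim\alpha}[w_\ell(a,b^*)]\ge2^{-L}$. Define a distribution on rows and a mixed strategy of the original game by
\[
\pi_\ell(a)=\frac{\alpha(a)\,w_{\ell-1}(a,b^*)}{N_{\ell-1}},\qquad x_\ell=\E_{a\sim\pi_\ell}[u_\ell]\in\Delta_k .
\]
These depend only on $\alpha$ and $b^*$. We have
\begin{equation}
\label{eq:decomp}
\frac{\Phi^*_\ell(y,v)}{N_{\ell-1}}
=\Var_{a\sim\pi_\ell}\big(u_\ell^\top Yy\big)+\big(x_\ell^\top Yy-v\big)^2+M\big(1-x_\ell^\top Zy\big).
\end{equation}
Let $b$ be good. By \eqref{eq:common} and \eqref{eq:const}, its test $(y_\ell,v_\ell)$ minimizes \eqref{eq:decomp} over $\Sigma$ to within $\gamma^2/64$. Comparing it with the test $(y_\ell,x_\ell^\top Yy_\ell)$ gives
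\begin{equation}
\label{eq:pred}
|x_\ell^\top Yy_\ell-v_\ell|\le\gamma/8 .
\end{equation}
Now compare it with $(y',x_\ell^\top Yy')$, where $y'$ maximizes $x_\ell^\top Zy'$. The variance in \eqref{eq:decomp} lies in $[0,\frac14]$, so $M\reg_Z(x_\ell,y_\ell)\le\frac14+\gamma^2/64\le1$. That is,
\begin{equation}
\label{eq:br}
\reg_Z(x_\ell,y_\ell)\le\gamma/4 .
\end{equation}

\paragraph{Step 4: The strategy $\alpha$ rarely wins}
Use $\phi(z)\le1+(z-\gamma/4)/4$, and apply \eqref{eq:pred} to $b^*$. This gives
\[
\frac{N_\ell}{N_{\ell-1}}=\E_{a\sim\pi_\ell}\big[\phi(z(u_\ell,\sigma_\ell^*))\big]\le1+\frac{\gamma/8-\gamma/4}4=1-\frac\gamma{32}.
\]
Since $N_0=1$, we get $N_L\le\delta/2$. We have $U\le w_L$ entrywise. So \eqref{eq:close} and \eqref{eq:const} give, for every good $b$,
\[
U(\alpha,b)\le N_L+e_L\le\delta .
\]

\paragraph{Step 5: A Nash equilibrium or a common deviation}
The second algorithm finds $b^*$ by enumeration and computes $x_1,\dots,x_L$. For each $\ell$ it solves the linear program
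\[
\min_{y\in\Delta_k}\ \big\{\reg_Y(x_\ell,y)+\reg_Z(x_\ell,y)\big\}.
\]
If some value is at most $\gamma$, it returns the corresponding pair $(x_\ell,y)$. Both regrets are nonnegative, so this pair is a $\gamma$-Nash equilibrium. Otherwise the algorithm fails. Its running time is polynomial.

Suppose that it fails. The objective of the $\ell$-th program is the maximum over $x'\in\Delta_k$ of $(x'-x_\ell)^\top Yy+\reg_Z(x_\ell,y)$, which is affine in each of $x'$ and $y$. By the minimax theorem there is $x'_\ell\in\Delta_k$ with
\[
(x'_\ell-x_\ell)^\top Yy+\reg_Z(x_\ell,y)\ge\gamma\qquad\text{for all }y\in\Delta_k .
\]
For every good $b$, inequalities \eqref{eq:pred} and \eqref{eq:br} then give
\[
z(x'_\ell,\sigma_\ell)\ge\gamma-\gamma/4-\gamma/8\ge\gamma/2 .
\]
Let $\beta$ be the law of the random row $(u_1,\dots,u_L)$ in which $u_\ell$ is the empirical distribution of $q$ independent draws from $x'_\ell$. This law does not depend on $b$. For a fixed good $b$, the quantity $u_\ell^\top Yy_\ell$ is an average of $q$ independent variables in $[0,1]$, and its mean is at least $v_\ell+\gamma/2$. By Hoeffding's inequality,
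\[
\Pr\big[z(u_\ell,\sigma_\ell)<\gamma/4\big]\le\exp(-q\gamma^2/8).
\]
A row wins against $b$ exactly when all $L$ scores are at least $\gamma/4$. A union bound gives $U(\beta,b)\ge1-\delta$. Together with Step 4, this proves Lemma~\ref{lem:amp}. \qed

\section{Missing Proofs for the Algorithms}
\label{apx:alg}

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
Let $d=V(a,B')-V(a,B)$ and $\omega=\sum_r\sqrt{B_a(r)B'_a(r)}$. By Jensen's inequality,
\[
-\frac{K(a,B)+K(a,B')}2=\E_{r\sim F_a}\bigg[\log\frac{\sqrt{B_a(r)B'_a(r)}}{F_a(r)}\bigg]\le\log\omega ,
\]
and $\omega>0$. Payments lie in $[0,1]$, so $|d|\le\frac12\sum_r|B_a(r)-B'_a(r)|$. Factor each summand as a difference of squares and apply the Cauchy--Schwarz inequality. This gives
\[
|d|\le\tfrac12\sqrt{(2-2\omega)(2+2\omega)}=\sqrt{1-\omega^2}<1 .
\]
Hence $K(a,B)+K(a,B')\ge-\log(1-d^2)$. The function $d\mapsto-\log(1-d^2)$ is convex on $(-1,1)$. At $d=\tau$ it has value $2\kappa$ and slope $\lambda$. It is therefore at least $2\kappa+\lambda(d-\tau)$, which proves the lemma.
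\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
By decreasing $\eta$ by a factor of at most $2$, we may assume that it is a power of $1/2$. Let $\theta=\eta/(4\Lambda)$. Choose a rational $g\in(0,\eta/4)$ with $2g/\lambda+8g/\eta\le\theta\tau$. Since $\kappa$ is fixed, $g$ needs only $O(\log(2\Lambda/\eta))$ bits.

Compute each entry of $G$ to within $g/2$, and find a saddle point $(\alpha,\mu)$ of the resulting rational matrix by linear programming. Then $\gap(\alpha,\mu)\le g$. Next estimate each excess $K(\alpha,B)-\min_{B'}K(\alpha,B')$ to within $\eta/8$. Let $\cB'$ consist of the beliefs whose estimate is at most $3\eta/8$, so that
\[
\cB_{\eta/4}(\alpha)\subseteq\cB'\subseteq\cB_{\eta/2}(\alpha).
\]
Let $\mu'$ be $\mu$ conditioned on $\cB'$. Lemma~\ref{lem:gap}, with $\eta/4$ in place of $\eta$, gives $\reg(\alpha,\mu')\le(1+\theta)\tau$.

Let $a^*$ maximize $V(\cdot,\mu')$. Let $\alpha'$ play $a^*$ with probability $\theta$ and follow $\alpha$ otherwise. Then
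\[
\reg(\alpha',\mu')=(1-\theta)\reg(\alpha,\mu')\le\tau .
\]
Also, $|K(\alpha',B)-K(\alpha,B)|\le\theta\Lambda=\eta/4$ for every $B$, so $\cB'\subseteq\cB_\eta(\alpha')$. The algorithm outputs $(\alpha',\mu')$. Every step takes time $\poly(|\mathcal I|,\log(1/\eta))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qptas}]
Compute a rational matrix $\widetilde K$ within $\eta/2$ of $K$ in every entry. Let $(\alpha^*,\mu^*)$ be a Nash equilibrium of the two-player game with payoffs $(V,-\widetilde K)$. Let $\hat\mu$ be the empirical distribution of $q=\lceil2\log(4n)/\eps^2\rceil$ independent draws from $\mu^*$. Each function $V(a,\cdot)$ takes values in an interval of length $1$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|V(a,\hat\mu)-V(a,\mu^*)|\le\eps/2$ for all $a$. In that event, $\alpha=\alpha^*$ satisfies the linear constraints
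\[
\alpha\in\Delta(A),\qquad\reg(\alpha,\hat\mu)\le\eps,\qquad
\widetilde K(\alpha,B)\le\widetilde K(\alpha,B')\quad\text{for all }B\in\supp\hat\mu,\ B'\in\cB .
\]
The algorithm tries each of the at most $m^q$ possible distributions $\hat\mu$ until this system is feasible. Any solution has $\supp\hat\mu\subseteq\cB_\eta(\alpha)$, and so is an $(\eps,\eta)$-Berk-Nash equilibrium.
\end{proof}

\section{Missing Proofs for the Learning Agent}
\label{apx:learn}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We use the standard bound for exponential weights \citep[Theorem~2.2]{CBL06}. With $N$ experts, gains in $[-W,W]$, a uniform start and learning rate $\theta$, the regret over any sequence of at most $T$ rounds is at most $(\log N)/\theta+\theta W^2T/2$.

Fix an epoch $j$. We have $0\le\ell_t\le\Lambda\le W_j$, $|s_t|\le\lambda+n\Lambda/\rho_j\le W_j$, and $|G|\le S\le W_j$. Let $I$ be any initial segment of the epoch. For every plan $(a,B')$ and every belief $B$, the regret bound gives
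\begin{equation}
\label{eq:hedge}
\sum_{t\in I}\big(s_t(a,B')-s_t(x_t)\big)\le X_j,\qquad
\sum_{t\in I}\big(\ell_t(\mu_t)-\ell_t(B)\big)\le X_j,
\end{equation}
where $X_j=W_j\sqrt{T_j}\,(\log(nm)+\frac12)$.

Let $\E_t$ denote expectation given the history before period $t$. Given also $a_t=a$, the mean of $\ell_t(B)-\ell_t(B')$ is $K(a,B)-K(a,B')$. Therefore
\begin{align*}
\E_t\big[s_t(a,B')-s_t(x_t)\big]&=\Gamma(a,B';\mu_t)-\Gamma(x_t;\mu_t),\\
\E_t\big[\ell_t(\mu_t)-\ell_t(B)\big]&=G(p_t,\mu_t)-G(p_t,B),\\
\E_t\big[G(a_t,B)\big]&=G(p_t,B).
\end{align*}
The variables inside these expectations form at most $3nm$ sequences, each with values in $[-2W_j,2W_j]$. Let
\[
X'_j=W_j\sqrt{8T_j\log\big(12nm(j+1)^2/\delta\big)} .
\]
Apply the maximal form of the Azuma--Hoeffding inequality and a union bound. Except with probability $\delta/(2(j+1)^2)$, every partial sum of every sequence in epoch $j$ is within $X'_j$ of the sum of its conditional means. These failure probabilities sum to less than $\delta$ over all epochs. Assume that no failure occurs.

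Fix $a$ and $B$, and let $B'$ attain $h(a)$, so that $\Gamma(a,B';\cdot)=G(a,\cdot)$. By \eqref{eq:hedge} and the concentration bound, each of the three sums
\begin{gather*}
\sum_{t\in I}\big(G(a,\mu_t)-\Gamma(x_t;\mu_t)\big),\qquad
\sum_{t\in I}\big(G(p_t,\mu_t)-G(p_t,B)\big),\\
\sum_{t\in I}\big(G(p_t,B)-G(a_t,B)\big)
\end{gather*}
is at most $X_j+X'_j$. The value of a plan under $\Gamma$ is at most the value of its action under $G$. Also, $p_t$ is within total variation distance $\rho_j$ of the action marginal of $x_t$. Hence $\Gamma(x_t;\mu_t)\le G(p_t,\mu_t)+2S\rho_j$. Adding these inequalities,
\[
\sum_{t\in I}\big(G(a,\mu_t)-G(a_t,B)\big)\le3(X_j+X'_j)+2S\rho_jT_j
=O\Big(nS\,T_j^{3/4}\log\frac{2nm(j+1)}\delta\Big).
\]

The periods $1,\dots,T$ are a disjoint union of initial segments of the epochs $j\le\log_2T$. Sum the last display over these epochs, divide by $T$, and maximize over $a$ and $B$. With $\bar\mu_T=\frac1T\sum_{t\le T}\mu_t$, we obtain
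\[
\gap(\widehat\alpha_T,\bar\mu_T)\le g_T\qquad\text{for all }T\ge1,
\]
for a suitable absolute constant $c$. Lemma~\ref{lem:gap}, with $\cB'=\cB_\eta(\widehat\alpha_T)$, now gives the second claim of the theorem.

The rule does not depend on $\delta$, and $g_T\to0$ for every $\delta>0$. Hence $\gap(\widehat\alpha_T,\bar\mu_T)\to0$ with probability one. On this event, let $\alpha$ be a limit point of $\widehat\alpha_T$. Pass to a subsequence along which $(\widehat\alpha_T,\bar\mu_T)$ converges to some pair $(\alpha,\mu)$. The gap is continuous, so $\gap(\alpha,\mu)=0$. By Lemma~\ref{lem:gap}, $\alpha$ is a $\tau(\kappa)$-Berk-Nash equilibrium.
\end{proof}

\end{document}
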